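# Communication Over Full-Rank Entanglement-Breaking Channels When Most of the Entanglement Is Lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unreliable assistance model, the receiver obtains all of the shared entanglement or none of it. We ask what happens when each of arbitrarily many shares arrives independently with probability $\lambda$, and the sender may protect the shares with any quantum code. We consider finite-dimensional entanglement-breaking channels whose outputs have full rank. For small $\lambda$, we show that the capacity region lies between two versions of the superposition-coding region, with the excess information scaled by $\lambda$ and by $\lambda+O(\lambda^2\ln^2(1/\lambda))$. The correction term is optimal up to one logarithmic factor. The gain over the unassisted capacity is at most exponentially small in $1/\lambda$, and we find its exact exponent under a nondegeneracy condition. For the qubit depolarizing channel at the entanglement-breaking threshold, the gain is positive for every $\lambda>0$ and behaves as $4^{-(1+o(1))/\lambda}$. The converse rests on a new entropy inequality for $k$-extendible states.

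## I. Introduction

Pre-shared entanglement raises the classical capacity of many quantum channels [1], but it must first be distributed over a lossy link. Pereg, Deppe, and Boche [2] introduced a model in which Alice encodes without knowing whether the distribution succeeded. Bob decodes at a guaranteed rate $R$ in any case, and at an excess rate $R'$ on top of it if the entanglement has reached him. Pereg [3] determined the capacity region for entanglement-breaking channels. He showed that quantum superposition coding (SPC) is optimal, and that it outperforms time division for a depolarizing channel.

In that model, the resource arrives as a whole or is lost as a whole. Photons, however, are lost one at a time. Suppose that Alice splits Bob's part of the resource into many shares, and that each arrives independently with probability $\lambda$. Bob knows which shares have arrived, and Alice does not. *How much of the excess rate survives?*

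Using SPC with no protection retains a fraction $\lambda$ of the excess information. Alice can also encode the entanglement across the shares. For $\lambda>1/2$, an erasure code [4] then removes the loss altogether. For $\lambda\le 1/2$, the no-cloning theorem rules this out, and a noiseless communication channel gains nothing from the assistance (cf. [5]). For a noisy channel the answer is far less clear, since weak entanglement can be useful there and Alice may spend an unlimited amount of it.

Noisy assistance has mostly been studied for a fixed shared state, with one copy per channel use. Zhuang, Zhu, and Shor [6] and Wang and Hayashi [7] obtained capacity formulas for restricted encoders. Bäuml, Winter, and Yang [8] showed that a state that is not one-way distillable can raise the capacity of an entanglement-breaking channel. Recently, Wang [9] characterized the states that help some channel, and found bound entangled ones among them. Sun and Jafar [10] considered erasure-prone assistance for quantum storage. To our knowledge, the best general bounds available for our question come from quantum de Finetti theorems [11–13]. They bound the gain over the unassisted capacity by a power of $\lambda$.

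In this work, we answer the question in the high-loss limit, for entanglement-breaking channels whose outputs have full rank. No protection of the entanglement can raise the effective arrival probability beyond $(1+o(1))\lambda$. Thus the region of [3] also governs individual losses. It follows that the gain is exponentially small in $1/\lambda$. Under a nondegeneracy condition, it equals $e^{-(\gamma+o(1))/\lambda}$ for an explicit constant $\gamma$.

Our main contribution is the converse. We show that a $k$-extendible side-information system is no more useful than a classical label together with a purifying system that is delivered with probability about $1/k$. This gives a de Finetti-type bound for the conditional output entropy with an error that is exponentially small in $k$. Such an error cannot come from closeness in trace distance, since a $k$-extendible state can be at distance of order $1/k$ from the separable states.

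### Illustrative Picture

The following heuristic explains the exponent. Start from an optimal unassisted signal, and entangle it weakly with Bob's share, using a Schmidt weight $\alpha\ll1$. The guaranteed rate drops by about $a\alpha$, and the excess rate is about $g\alpha\ln(1/\alpha)$, for constants $a$ and $g$. Logarithms of this kind are familiar from bosonic channels [14] and from Siddhu's entropic singularities [15]. With loss, the balance is $\lambda g\alpha\ln(1/\alpha)-a\alpha$. It is positive only for $\alpha<e^{-a/(g\lambda)}$, so some gain survives, but only through exponentially weak entanglement. The task is to prove that no multipartite code changes this balance.

## II. Coding with Lossy Assistance

### A. Notation, Information Measures, and Quantum Channels

All systems are finite dimensional, and logarithms are natural. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Throughout, $B$ is the output of a channel $\mathcal N_{A\to B}$, with $\dim\mathcal H_A\ge2$ and $d=\dim\mathcal H_B$.

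The channel is *entanglement breaking* if it is a measurement followed by a state preparation. In that case, its unassisted capacity $C$ equals its Holevo information [16]. The channel has *full-rank outputs* if, for some $c>0$,
$$\mathcal N(\rho)\ge c\,\mathbb 1\quad\text{for every state }\rho. \tag{1}$$
This holds on an open dense set of entanglement-breaking channels, since any admixture of white noise ensures it. The symbols $K,K_1,K_2,\dots$ denote positive constants that depend only on $c$ and $d$. The value of $K$ may change from line to line.

For a state $\rho_{BG}$, let $J(G)$ be the maximum of $I(X;B)$ over measurements of $G$ with outcome $X$. This is the classical correlation of Henderson and Vedral [17]. For a classical variable $X$, let $J(G|X)$ be its average over the conditional states. If $X$ is obtained by measuring another system $G'$, then measuring in sequence gives
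$$I(X;B)+J(G|X)\le J(GG'). \tag{2}$$

A state $\rho_{AG}$ is *$k$-extendible* if it is the marginal of a state on $AG_1\cdots G_k$ that is invariant under permutations of the $G_i$. We write $G=G_1$ and $G^m=G_1\cdots G_m$.

To a finite input ensemble $\{p(x),\rho_x\}$ we associate the state
$$\omega_{XPB}=\sum_x p(x)\,|x\rangle\langle x|\otimes(\mathrm{id}\otimes\mathcal N)(\phi^x_{PA}), \tag{3}$$
where $\phi^x_{PA}$ purifies $\rho_x$. For a single input $\rho$, we write $I(\rho,\mathcal N)=I(P;B)$.

### B. Coding and Channel Capacity

Let $\mathcal E_\lambda$ be the erasure channel that delivers its input with probability $\lambda$, and an orthogonal flag otherwise.

**Definition 1.** An $(e^{nR},e^{nR'},n)$ code with lossy assistance consists of:

- two message sets, of sizes $e^{nR}$ and $e^{nR'}$;
- a state $\Psi_{T_AT_1\cdots T_L}$, with any number $L$ of shares of any dimensions;
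- encoding channels $\mathcal F^{m,m'}_{T_A\to A^n}$;
- a measurement on $B^n$ that estimates $m$, and a measurement on $B^n\hat T$ that estimates $(m,m')$.

Here $\hat T$ is the result of sending $T_1\cdots T_L$ through $\mathcal E_\lambda^{\otimes L}$.

The state $\Psi$ does not depend on the messages, and there is no feedback. A rate pair is achievable if both error probabilities, maximized over the messages, can be made to vanish as $n\to\infty$. The capacity region $\mathcal C_\lambda$ is the closure of the set of achievable pairs. We denote the largest total rate $R+R'$ in it by $C_\lambda$. For $\lambda=1$, this is the model of [2, 3].

## III. Results

For $\mu\ge0$, define
$$\mathcal R_\mu=\bigcup\left\{(R,R'):\ \begin{aligned}R&\le I(X;B)_\omega\\ R+R'&\le I(X;B)_\omega+\mu\,I(P;B|X)_\omega\end{aligned}\right\}, \tag{4}$$
where the rates are nonnegative and the union is over all input ensembles. By the Fenchel–Eggleston–Carathéodory theorem, $(\dim\mathcal H_A)^2+1$ signals suffice. Hence $\mathcal R_\mu$ is a compact single-letter region.

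The region $\mathcal R_1$ is the capacity region of [3], written in ensemble form. To pass to the form used there, share $\bigotimes_x\phi^x$ and let the encoder select factor $x$. For $\mu\le1$, the largest total rate in $\mathcal R_\mu$ is the support function of that region,
$$S(\mu)=\max\{R+\mu R':(R,R')\in\mathcal R_1\}. \tag{5}$$

### A. Capacity Theorem

**Theorem 1.** Let $\mathcal N$ be entanglement breaking.

(a) For every $\lambda$, $\mathcal R_\lambda\subseteq\mathcal C_\lambda\subseteq\mathcal R_1$. For $\lambda>1/2$, $\mathcal C_\lambda=\mathcal R_1$.

(b) Suppose that $\mathcal N$ has full-rank outputs. There are $K,\lambda_0>0$, depending only on $c$ and $d$, such that
$$\mathcal R_\lambda\subseteq\mathcal C_\lambda\subseteq\mathcal R_{\lambda+K\lambda^2\ln^2(1/\lambda)}\qquad\text{for }0<\lambda\le\lambda_0. \tag{6}$$

The proof is given in Section IV E. Part (a) follows from standard arguments, and the main statement is the outer bound in (6).

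*Remark 1.* The inner bound is not exact in general. Section V shows that a correction of order $\lambda^2\ln(1/\lambda)$ is necessary for the depolarizing channel.

### B. Extendible Side Information

The outer bound follows from the next inequality, in which the channel need not be entanglement breaking.

**Theorem 2.** Let $\mathcal N$ have full-rank outputs. There are $K$ and $k_0$, depending only on $c$ and $d$, with the following property. For every $k\ge k_0$ and every $k$-extendible state $\rho_{AG}$, some ensemble with average $\rho_A$ satisfies
$$I(G;B)_\rho\le I(X;B)_\omega+\frac{1}{k-K\ln^2k}\,I(P;B|X)_\omega. \tag{7}$$

**Corollary 3.** In the setting of Theorem 2, some ensemble with average $\rho_A$ satisfies
$$H(B|G)_\rho\ge H(B|X)_\omega-e^{-k/K}.$$

Neither bound depends on the dimension of $G$. This is essential, because the resource in Definition 1 is unlimited. The proofs are given in Section IV D.

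### C. The Exponent of the Gain

All capacity-achieving ensembles have the same average output $\bar b$. Every input satisfies $D(\mathcal N(\rho)\|\bar b)\le C$, with equality for the members of such ensembles [18]. Let $\Omega$ be the set of inputs that attain equality. We call $\mathcal N$ *nondegenerate* if every state in $\Omega$ is pure and has positive probability in some capacity-achieving ensemble.

For orthogonal pure states $\psi$ and $\phi$, let
$$\begin{aligned}a(\psi,\phi)&=\mathrm{Tr}\big[(\mathcal N(\psi)-\mathcal N(\phi))(\ln\mathcal N(\psi)-\ln\bar b)\big],\\ g(\psi,\phi)&=\mathrm{Tr}\big[\mathcal N(|\phi\rangle\langle\psi|)\,\mathcal N(\psi)^{-1}\,\mathcal N(|\psi\rangle\langle\phi|)\big],\end{aligned} \tag{8}$$
and define
$$\gamma=\min_{\psi\in\Omega,\ \phi\perp\psi}\frac{a(\psi,\phi)}{g(\psi,\phi)}\in(0,\infty]. \tag{9}$$

**Theorem 4.** Let $\mathcal N$ be entanglement breaking, with full-rank outputs.

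(a) For all sufficiently small $\lambda$, $C_\lambda-C\le e^{-1/(K\lambda)}$.

(b) If $\mathcal N$ is also nondegenerate, then, with the convention $\ln0=-\infty$,
$$\lim_{\lambda\to0}\lambda\ln(C_\lambda-C)=-\gamma.$$
If moreover $\gamma<\infty$, then $C_\lambda>C$ for every $\lambda>0$.

The proof is given in the Appendix.

## IV. Analysis

We first separate the information in $G$ into a part that must be divided among the $k$ extensions and a part that can be measured. We then measure a few of the extensions to remove the second part.

### A. Resolving the Mutual Information

We use a standard variational representation of the relative entropy [19, 20]. For states $\rho,\sigma$ and $0<t<1$, let
$$\begin{aligned}q_t(Z)&=t\,\mathrm{Tr}[\rho ZZ^\dagger]+(1-t)\,\mathrm{Tr}[\sigma Z^\dagger Z],\\ F_t(\rho\|\sigma)&=\max_Z\big\{2\,\mathrm{Re}\,\mathrm{Tr}[(\rho-\sigma)Z]-q_t(Z)\big\}.\end{aligned} \tag{10}$$
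Equivalently, $F_t$ is the least $F\geq 0$ such that $|\mathrm{Tr}[(\rho-\sigma)Z]|^2\le F\,q_t(Z)$ for all $Z$. As a maximum of linear functions, it is jointly convex.

Let $(p_i,u_i)$ and $(s_j,v_j)$ be the eigenpairs of $\rho$ and $\sigma$. The maximization decouples over the entries $\langle u_i|Z|v_j\rangle$, and gives
$$F_t=\sum_{i,j}|\langle u_i|v_j\rangle|^2\,\frac{(p_i-s_j)^2}{tp_i+(1-t)s_j},$$
where terms with $p_i=s_j=0$ are omitted. Taylor's formula for $y\ln y$ now yields
$$D(\rho\|\sigma)=\int_0^1(1-t)\,F_t(\rho\|\sigma)\,dt. \tag{11}$$

For a state $\rho_{BG}$, put $\sigma=\rho_B\otimes\rho_G$, $\delta=\rho_{BG}-\sigma$, and $F_t(G)=F_t(\rho_{BG}\|\sigma)$. Set $r=d^2$, and fix an orthonormal basis $e_1,\dots,e_r$ of Hermitian operators on $B$. For $W=\sum_\nu e_\nu\otimes(Q_\nu+iQ'_\nu)$ with $Q_\nu,Q'_\nu$ Hermitian, define
$$\|W\|_G^2=\mathrm{Tr}\big[(\mathbb 1\otimes\rho_G)(WW^\dagger+W^\dagger W)\big]=2\sum_\nu\langle Q_\nu^2+Q_\nu'^2\rangle,$$
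where $\langle\cdot\rangle$ is the expectation in $\rho_G$.

**Lemma 5.** Every state $\rho_{BG}$ satisfies
$$|\mathrm{Tr}[\delta W]|^2\le d^2J(G)\,\|W\|_G^2. \tag{12}$$
If $\rho_B\ge c\mathbb 1$, then also
$$(1-t)F_t(G)\le K\min\{1,\ J(G)/t\}. \tag{13}$$

*Proof.* Measure a Hermitian operator $Q$ on $G$. Let $y$ be the observed eigenvalue and $b_y$ the conditional state of $B$. Then $\mathrm{Tr}[\delta(e_\nu\otimes Q)]=\mathbb E\,y\,\mathrm{Tr}[e_\nu(b_y-\rho_B)]$. By the Cauchy–Schwarz and Pinsker inequalities, the square of this number is at most
$$\langle Q^2\rangle\,\mathbb E\|b_y-\rho_B\|_2^2\le2J(G)\langle Q^2\rangle.$$
Summing over the $d^2$ real and $d^2$ imaginary components of $W$ gives (12).

Now assume $\rho_B\ge c\mathbb 1$, and abbreviate $\rho=\rho_{BG}$. Since $\rho\le d\,\mathbb 1\otimes\rho_G\le(d/c)\sigma$, Cauchy–Schwarz gives $|\mathrm{Tr}[\delta Z]|^2\le K\,\mathrm{Tr}[\sigma Z^\dagger Z]$. Hence $(1-t)F_t(G)\le K$.

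For the other bound, restrict $G$ to the support of $\rho_G$, so that $\sigma>0$. The operator $\Gamma=\sigma^{-1/2}(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}\sigma^{-1/2}\ge0$ satisfies $\Gamma\sigma\Gamma=\rho$. Put $v^2=\mathrm{Tr}[\sigma(\Gamma-\mathbb 1)^2]$. By (12),
$$v^2\le\mathrm{Tr}[\sigma(\Gamma-\mathbb 1)^2(\Gamma+\mathbb 1)]=\mathrm{Tr}[\delta(\Gamma-\mathbb 1)]\le d\sqrt{2J(G)/c}\;v,$$
so $v^2\le KJ(G)$. The identity $\delta=(\Gamma-\mathbb 1)\sigma\Gamma+\sigma(\Gamma-\mathbb 1)$ gives
$$|\mathrm{Tr}[\delta Z]|\le v\sqrt{\mathrm{Tr}[\rho ZZ^\dagger]}+v\sqrt{\mathrm{Tr}[\sigma Z^\dagger Z]}.$$
Therefore $F_t(G)\le2v^2/\min\{t,1-t\}$, which completes (13). ∎

### B. A Monogamy Inequality

By (13), only small values of $t$ can contribute much more than the classical correlation. The next lemma shows that this contribution cannot be shared.

**Lemma 6.** Let $\rho_{BG_1\cdots G_k}$ be invariant under permutations of the $G_i$, with $\rho_B\ge c\mathbb 1$. Then
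$$I(G;B)\le\frac1kI(G^k;B)+\frac{K_1}{k}J(G^k)+K_1\ln(2k)\,J(G). \tag{14}$$

*Proof.* Let $\kappa=2d^2/c$. We claim that
$$F_{s/k}(G)\le(1+\kappa s)\,F_s(G^k)\qquad\text{for }0<s\le\tfrac12. \tag{15}$$

Take an operator $Z=\sum_\nu e_\nu\otimes Z_\nu$ on $BG$. Let $Z^{(i)}$ be its copy on $BG_i$, and let $\bar Z=\frac1k\sum_iZ^{(i)}$. By symmetry, the linear term in (10) has the same value for $\bar Z$ on $BG^k$ as for $Z$ on $BG$.

For $i\ne j$, operators on $G_i$ commute with those on $G_j$, so
$$Z^{(i)}Z^{(j)\dagger}=\sum_{\nu,\nu'}Z_{\nu'}^{(j)\dagger}\,e_\nu e_{\nu'}\,Z_\nu^{(i)}.$$
Since $e_\nu e_{\nu'}$ has operator norm at most one, Cauchy–Schwarz gives
$$\big|\mathrm{Tr}[\rho\,Z^{(i)}Z^{(j)\dagger}]\big|\le\Big(\sum_\nu\langle Z_\nu^\dagger Z_\nu\rangle^{1/2}\Big)^2\le\frac{d^2}{c}\,\mathrm{Tr}[\sigma Z^\dagger Z].$$
The triangle inequality also gives $\mathrm{Tr}[(\rho_B\otimes\rho_{G^k})\bar Z^\dagger\bar Z]\le\mathrm{Tr}[\sigma Z^\dagger Z]$. Hence
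$$q_s(\bar Z)\le\frac sk\mathrm{Tr}[\rho ZZ^\dagger]+\Big(1-s+\frac{\kappa s}{2}\Big)\mathrm{Tr}[\sigma Z^\dagger Z]\le(1+\kappa s)\,q_{s/k}(Z).$$
This proves (15).

Split the integral (11) for $I(G;B)$ at $t=1/(2k)$. By (13), the upper part is at most $K\ln(2k)J(G)$. By (15), the lower part is at most
$$\frac1k\int_0^{1/2}\big[(1-s)+(1+\kappa)s\big]F_s(G^k)\,ds\le\frac1kI(G^k;B)+\frac KkJ(G^k).$$
In the last step, (11) bounds the first term and (13) bounds the second. ∎

### C. Extracting a Classical Label

Suppose that a classical label $X$ and the system $G$ are nearly equally informative about $B$, in the sense that neither adds much to the other. We show that measuring $r=d^2$ extensions of $G$ then recovers nearly all of that information. This is a quantitative quantum counterpart of the classical double Markovity lemma [21]. We need the error to be linear.

**Lemma 7.** Let $\mathcal N$ satisfy (1). Let $\rho_{XAG_1\cdots G_r}$ be classical on $X$ and invariant under permutations of the $G_i$. Then
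$$I(X;B)-J(G^r)\le K_2\big[I(X;B|G)+J(G^r|X)\big]. \tag{16}$$

*Proof.* Let $b_x$ be the state of $B$ given $X=x$.

*Step 1.* We construct a measurement of $G^r$, with outcome $X'$, and a Hermitian estimate $\hat b(X')$ such that
$$\mathbb E\|\hat b(X')-b_X\|_2^2\le K\big[I(X;B|G)+J(G|X)\big]. \tag{17}$$

Let $u=\mathbb 1/d$ and $\sigma^x=u\otimes\rho_G^x$. For this step only, pass $B$ through the channel $b\mapsto(b+u\,\mathrm{Tr}\,b)/2$. This does not increase the right side of (17), and undoing the affine map on the estimate costs a factor of four. We may therefore assume $\rho^x_{BG}\ge\sigma^x/2$.

By joint convexity,
$$\theta_t=\sum_xp(x)F_t(\rho_{BG}^x\|\sigma^x)-F_t(\rho_{BG}\|u\otimes\rho_G)$$
is nonnegative. By (11), $\int_0^1(1-t)\theta_t\,dt=I(X;B|G)$. Hence we can fix $t\in[\frac14,\frac34]$ with $\theta_t\le4I(X;B|G)$.

Let $Z$ attain the maximum in $F_t(\rho_{BG}\|u\otimes\rho_G)$. Define
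$$f(y)=\frac{y-1/d}{ty+(1-t)/d},\qquad z_x=f(b_x),\qquad W_x=Z-z_x\otimes\mathbb 1.$$
On $[0,1]$, we have $f'\ge1/d$ and $0<1-tf\le4$.

Let $\Phi^x$ and $q^x$ be the objective and the quadratic form in (10) for the pair $(\rho^x_{BG},\sigma^x)$. Let $\delta^x=\rho^x_{BG}-b_x\otimes\rho_G^x$. Since $b_x-u=z_x(tb_x+(1-t)u)$, expanding the square gives
$$\Phi^x(Z)=\Phi^x(z_x\otimes\mathbb 1)+2\,\mathrm{Re}\,\mathrm{Tr}\big[\delta^xW_x(\mathbb 1-tz_x)\big]-q^x(W_x).$$

Write $\|\cdot\|_x$ and $J_x$ for $\|\cdot\|_G$ and $J(G)$ in the state $\rho^x$. The first term on the right is at most $F_t(\rho_{BG}^x\|\sigma^x)$. Since $z_x$ acts only on $B$, we have $\|W_x(\mathbb 1-tz_x)\|_x\le4\|W_x\|_x$. By (12), the second term is thus at most $8d\sqrt{J_x}\,\|W_x\|_x$. Finally, $q^x(W_x)\ge\|W_x\|_x^2/(8d)$. Together,
$$\Phi^x(Z)\le F_t(\rho^x_{BG}\|\sigma^x)+KJ_x-\frac{\|W_x\|_x^2}{16d}.$$
The left side averages to $F_t(\rho_{BG}\|u\otimes\rho_G)$, so
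$$\sum_xp(x)\|W_x\|_x^2\le K\big[\theta_t+J(G|X)\big]. \tag{18}$$

Write $Z=\sum_\nu e_\nu\otimes(Q_\nu+iQ'_\nu)$ with Hermitian $Q_\nu,Q'_\nu$. Measure $Q_\nu$ on $G_\nu$ for each $\nu$, and let $X'=(y_1,\dots,y_r)$ be the outcomes. By permutation invariance, $\hat z=\sum_\nu y_\nu e_\nu$ satisfies
$$\mathbb E\|\hat z-z_X\|_2^2\le\tfrac12\sum_xp(x)\|W_x\|_x^2.$$
Extend $f^{-1}$ from $f([0,1])$ to a $d$-Lipschitz function on $\mathbb R$, and put $\hat b=f^{-1}(\hat z)$. A real Lipschitz function keeps its Lipschitz constant on Hermitian matrices in the norm $\|\cdot\|_2$. Thus (18) implies (17).

*Step 2.* Return to the original system $B$. Let $b_{xx'}$ and $b_{x'}$ be its conditional states, which are outputs of $\mathcal N$. For states $b'$ and $b\ge c\mathbb 1$,
$$D(b'\|b)\le\mathrm{Tr}[b'^2b^{-1}]-1\le\|b'-b\|_2^2/c.$$
Also, $b_{X'}$ is the conditional mean of $b_{XX'}$ given $X'$, so it minimizes the mean square error. Therefore,
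$$\begin{aligned}I(X;B)-J(G^r)&\le I(XX';B)-I(X';B)=\mathbb E\,D(b_{XX'}\|b_{X'})\\ &\le\frac1c\,\mathbb E\|b_{XX'}-\hat b(X')\|_2^2\\ &\le\frac2c\,\mathbb E\|b_{XX'}-b_X\|_2^2+\frac2c\,\mathbb E\|b_X-\hat b(X')\|_2^2.\end{aligned}$$
By Pinsker's inequality, the first expectation in the last line is at most $2I(X';B|X)\le2J(G^r|X)$. The second is bounded by (17), and $J(G|X)\le J(G^r|X)$. ∎

### D. Proof of Theorem 2 and Corollary 3

We measure some of the extensions and condition on the outcome, as in the de Finetti theorems of Brandão and Harrow [13]. Here, a violation of (7) will force the measured information to grow geometrically with the number of measured systems.

Let $N$ be a positive integer of order $\ln^2k$, chosen below, and define $\mu$ by
$$1/\mu=k-Nr-K_1-1.$$
For $k\ge k_0$, we have $\mu>0$ and $(N+1)r\le k$. Let $V$ be the maximum of $I(X;B)+\mu I(P;B|X)$ over ensembles with average $\rho_A$. Assume, for contradiction, that $I(G;B)>V$.

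Take a symmetric extension and put $J_m=J(G^m)$. Any measurement of $G^m$ induces an ensemble with average $\rho_A$, so $J_1\le\dots\le J_k\le V$.

Fix $m\in\{r,2r,\dots,Nr\}$. Measure the last $m$ systems optimally, obtaining $X$ with $I(X;B)=J_m$. Given $X$, the remaining $k-m$ systems are still symmetric. Put
$$\ell=V-J_m,\qquad\Delta=J_{m+r}-J_m.$$
Data processing and the definition of $V$ give
$$I(G^{k-m};B|X)\le I(P;B|X)\le\ell/\mu.$$
By (2),
$$J(G^{k-m}|X)\le\ell,\qquad J(G|X)\le J(G^r|X)\le\Delta.$$
Applying Lemma 6 to each conditional state and averaging, we obtain
$$I(G;B|X)\le\frac{1/\mu+K_1}{k-m}\,\ell+K_1\ln(2k)\Delta\le\Big(1-\frac1k\Big)\ell+K_1\ln(2k)\Delta.$$

By the chain rule, $I(G;B)+I(X;B|G)=J_m+I(G;B|X)$. Since $I(G;B)>V$, it follows that
$$\frac\ell k+I(X;B|G)<K_1\ln(2k)\,\Delta.$$
Lemma 7 gives $J_m-J_r\le K_2[I(X;B|G)+\Delta]$. Combining the two bounds, there is $K_3\ge1$, independent of $N$, such that
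$$y_m:=\frac{V-J_m}{k}+J_m-J_r<K_3\ln(2k)\,\Delta. \tag{19}$$

Use the same formula to define $y_{(N+1)r}$. Then $y_{m+r}-y_m=(1-1/k)\Delta\ge\Delta/2$, so (19) yields
$$y_{m+r}>\Big(1+\frac1{2K_3\ln(2k)}\Big)y_m.$$
Choose $N=\lceil4K_3\ln^2(2k)\rceil$. Iterating $N$ times gives
$$y_{(N+1)r}>2k\,y_r=2(V-J_r).$$
On the other hand, $y_{(N+1)r}\le V-J_r$ by its definition. Since $V-J_r\ge0$, this is a contradiction. As $1/\mu\ge k-K\ln^2k$, Theorem 2 follows.

For the corollary, (11) and (13) show that every ensemble satisfies
$$I(P;B|X)\le K\tau+K\ln(1/\tau)\,J(P|X)\qquad\text{for }0<\tau<1.$$
Taking $\tau=e^{-1/(K\mu)}$, we find that for every $\mu>0$,
$$I(X;B)+\mu I(P;B|X)\le I(X;B)+J(P|X)+K\mu\,e^{-1/(K\mu)}. \tag{20}$$
The sum $I(X;B)+J(P|X)$ is the Holevo information of the refined ensemble obtained by measuring $P$, which has the same average input. Combining (20) with (7) and subtracting from $H(B)$ proves Corollary 3. ∎

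### E. Capacity Proof

**Lemma 8.** If $\mathcal N$ is entanglement breaking, then $\mathcal C_\lambda$ is the closure of
$$\bigcup\big\{(R,R'):\ R\le I(X;B),\ \ R+R'\le I(X\hat T;B)\big\},$$
where the union is over all $L$ and all finite ensembles $\{p(x),\varphi^x_{AT_1\cdots T_L}\}$.

*Proof.* We begin with achievability. Guaranteed information can be relabeled as excess information, so it suffices to achieve all $R<I(X;B)$ and $R'<I(\hat T;B|X)$. A layer whose bound is zero is omitted.

Take a code $\{x^n(m)\}$ of rate $R$ for the classical-quantum channel $x\mapsto\mathcal N(\varphi_A^x)$, with constant composition tending to $p$ and vanishing maximal error [22]. The resource contains an independent copy of $\bigotimes_i\varphi^{x_i(m)}$ for each pair $(m,m')$. Alice transmits the $A^n$ part of the copy indexed by her messages. Bob decodes $m$ from $B^n$. By the gentle measurement lemma [22], this disturbs the joint state negligibly.

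Bob then finds which of the copies with index $m$ is correlated with $B^n$, using position-based decoding [23]. Let $\zeta$ be the joint state of $B^n$ and the received shares of the correct copy, and let $\zeta'$ be the product of its marginals. For any test $0\le\Lambda\le\mathbb 1$, this decoder has error at most
$$2\,\mathrm{Tr}[(\mathbb 1-\Lambda)\zeta]+4e^{nR'}\,\mathrm{Tr}[\Lambda\zeta'].$$
Apply the quantum Stein lemma to the positions of each letter $x$. The product of the resulting tests makes this bound vanish for $R'<I(\hat T;B|X)$.

The converse follows the method of [3]. The uniform messages $M,M'$ are independent of $\hat T$. By Fano's inequality and data processing,
$$n(R-\epsilon_n)\le I(M;B^n),\qquad n(R+R'-\epsilon_n)\le I(MM'\hat T;B^n),$$
with $\epsilon_n\to0$. Let $Y_i$ be the measurement outcome inside the $i$th channel use, and put $X_i=(M,M',Y^{i-1})$. Since $B^{i-1}$ is prepared from $Y^{i-1}$, the chain rule bounds the two right sides by $\sum_iI(X_i;B_i)$ and $\sum_iI(X_i\hat T;B_i)$.

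The erasures commute with the encoding and with the measurements of $A^{i-1}$. Hence the state of $A_i\hat T$ given $X_i$ has the required form. Taking a uniform index $U\in\{1,\dots,n\}$ and $X=(U,X_U)$ completes the proof. ∎

*Proof of Theorem 1.* In Lemma 8, the choice $L=1$ and $T_1=P$ gives $I(\hat T;B|X)=\lambda I(P;B|X)$. Hence $\mathcal R_\lambda\subseteq\mathcal C_\lambda$. Data processing gives $\mathcal C_\lambda\subseteq\mathcal R_1$.

For $\lambda>1/2$, the erasure channel has positive quantum capacity [4]. Thus $P$ can be encoded in $L$ shares and recovered with fidelity tending to one as $L\to\infty$. By continuity, $\mathcal R_1\subseteq\mathcal C_\lambda$. This proves (a).

For (b), let $k=\lfloor1/\lambda\rfloor$. Consider $k$ receivers, and give each share independently to at most one of them, choosing each receiver with probability $\lambda$. The other receivers obtain erasure flags. This construction is symmetric, and each receiver sees $\mathcal E_\lambda^{\otimes L}$. Therefore every conditional state of $A\hat T$ in Lemma 8 is $k$-extendible.

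Apply Theorem 2 for each $x$, and call the new label $X'$. With $\mu=1/(k-K\ln^2k)$,
$$I(X;B)\le I(XX';B),\qquad I(X\hat T;B)\le I(XX';B)+\mu I(P;B|XX').$$
Since $\mathcal R_\mu$ is closed, $\mathcal C_\lambda\subseteq\mathcal R_\mu$. For small $\lambda$, we have $\mu\le\lambda+K\lambda^2\ln^2(1/\lambda)$. ∎

## V. Example

We return to the example of [3], the qubit depolarizing channel
$$\mathcal N(\rho)=(1-\varepsilon)\rho+\varepsilon\frac{\mathbb 1}{2},\qquad\tfrac23\le\varepsilon<1.$$
It is entanglement breaking and has full-rank outputs. Here $\bar b=\mathbb 1/2$, and $\Omega$ consists of all pure states. Each of them forms a capacity-achieving ensemble with its orthogonal state, so the channel is nondegenerate.

Put $\eta=1-\varepsilon$, $b_0=1-\varepsilon/2$, and $b_1=\varepsilon/2$. The coefficients in (8) are the constants $a=\eta\ln(b_0/b_1)$ and $g=\eta^2/b_0$. Hence
$$\gamma=\frac{2-\varepsilon}{2(1-\varepsilon)}\ln\frac{2-\varepsilon}{\varepsilon}. \tag{21}$$
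At $\varepsilon=2/3$, this is $\gamma=\ln4$. By Theorem 4, the gain is positive for every $\lambda>0$. We claim the sharper estimates
$$S(\lambda)-C=\Theta\big(\lambda e^{-\gamma/\lambda}\big), \tag{22}$$
$$c_\varepsilon\,e^{-\gamma/\lambda}\le C_\lambda-C\le e^{-\gamma/\lambda+O(\ln^2(1/\lambda))} \tag{23}$$
as $\lambda\to0$, for some $c_\varepsilon>0$.

*Proof.* The lower bound in (22) is (A4) in the Appendix. For the upper bound, take the maximizer in (A3), whose smaller eigenvalue $\alpha$ tends to zero. By (A1) and (A2),
$$0<S(\lambda)-C\le\alpha\big[g(\lambda\ln(1/\alpha)-\gamma)+O(\lambda+\alpha)\big].$$
Positivity forces $\ln(1/\alpha)\ge\gamma/(2\lambda)$ for small $\lambda$, so the error term is $O(\lambda)$. Maximizing over $\alpha$ proves (22). Together with (6), this also gives the upper bound in (23).

For the lower bound in (23), spread Bob's excitation over $L$ qubits:
$$\sqrt{1-\alpha}\,|0\rangle_A|0\cdots0\rangle+\sqrt\alpha\,|1\rangle_A|W_L\rangle.$$
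Here $|W_L\rangle$ is the uniform superposition of the strings of weight one. Let $X$ be a uniform bit that controls a bit flip on $A$.

Suppose $j$ shares arrive. Up to an isometry, Bob then holds the qubit $G$ in
$$\sqrt{1-\alpha}\,|000\rangle_{AGE}+\sqrt\beta\,|110\rangle_{AGE}+\sqrt{\alpha-\beta}\,|101\rangle_{AGE},$$
where $\beta=\alpha j/L$ and $E$ is lost. As $L\to\infty$, $j/L$ tends to $\lambda$ in probability. By Lemma 8, $C_\lambda\ge\ln2-H(B|G)$, evaluated at $\beta=\lambda\alpha$.

The state $\rho_{BG}$ has the eigenvalues $b_1+\eta\alpha-b_0\beta$ and $b_1\beta$, together with those of the block
$$\begin{pmatrix}b_0-\eta\alpha-b_1\beta&\eta\sqrt{(1-\alpha)\beta}\\ \eta\sqrt{(1-\alpha)\beta}&b_0\beta\end{pmatrix}.$$
The latter are $b_0-\eta\alpha+O(\beta)$ and $\beta(b_0-g+O(\alpha))$. Also, $H(G)=\beta\ln(1/\beta)+O(\beta)$. Therefore
$$C_\lambda-C\ge g\beta\ln\frac1\beta-a\alpha-O\Big(\beta+\alpha^2+\alpha\beta\ln\frac1\beta\Big).$$
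Since $a\alpha=g\gamma\beta/\lambda$, the choice $\beta=e^{-\gamma/\lambda-A_0}$ with a large constant $A_0$ proves the lower bound. ∎

Thus, spreading the excitation multiplies the gain by a factor of order at least $1/\lambda$, while leaving its exponent unchanged. This also proves Remark 1. For $\mu=\lambda+w\lambda^2\ln(1/\lambda)$, (22) gives
$$S(\mu)-C=O\big(\lambda^{1-\gamma w}e^{-\gamma/\lambda}\big).$$
By (23), $\mathcal C_\lambda\not\subseteq\mathcal R_\mu$ for small $\lambda$ whenever $0\le w<1/\gamma$.

## VI. Summary and Discussion

We studied unreliable entanglement assistance when the shares are lost individually. For entanglement-breaking channels with full-rank outputs, quantum SPC is optimal at high loss, up to a relative change of $O(\lambda\ln^2(1/\lambda))$ in the arrival probability. For nondegenerate channels in this class, we also found the exact exponent of the gain.

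### A. Protecting the Entanglement

The value of a code for the entanglement depends sharply on the loss. Above $\lambda=1/2$, it raises the effective arrival probability to one. Near $\lambda=0$, it affects only the second-order term. The outer bound uses nothing about erasures except $k$-extendibility, so it holds for every finite-dimensional distribution link that is the marginal of a symmetric channel to $k$ receivers.

### B. Entanglement-Breaking Channels

Theorem 2 does not require entanglement breaking, but its constants depend on $c$ and $d$. It therefore gives no useful bound when applied directly to $\mathcal N^{\otimes n}$. Entanglement breaking enters through Lemma 8, which reduces the problem to one channel use.

### C. Open Problems

The full-rank condition is used in Lemmas 5–7, and we do not know whether (6) holds without it. For a fixed $\lambda\le1/2$, Lemma 8 involves an unbounded number of shares. The exact region in that range remains open, even for the depolarizing channel.

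## Appendix: Proof of Theorem 4

By (6), $S(\lambda)\le C_\lambda\le S((1+o(1))\lambda)$. By (20), $S(\mu)\le C+K\mu e^{-1/(K\mu)}$, which proves (a). For (b), it suffices to show that $\mu\ln(S(\mu)-C)\to-\gamma$. The last assertion then follows because $S$ is nondecreasing. Below, the implied constants may depend on $\mathcal N$.

### 1. Expansions near a pure state

Let $\rho=(1-\alpha)\psi+\alpha\xi$, where $\psi$ is pure and $\xi$ is a state orthogonal to it. Both expressions in (8) are linear in $|\phi\rangle\langle\phi|$, so they extend to $\xi$. Uniformly in $\psi$ and $\xi$, as $\alpha\to0$,
$$D(\mathcal N(\rho)\|\bar b)=D(\mathcal N(\psi)\|\bar b)-\alpha\,a(\psi,\xi)+O(\alpha^2), \tag{A1}$$
$$I(\rho,\mathcal N)=g(\psi,\xi)\,\alpha\ln(1/\alpha)+O(\alpha). \tag{A2}$$

The remainder in (A1) is exactly $D(\mathcal N(\rho)\|\mathcal N(\psi))$, which is $O(\alpha^2)$ by (1).

For (A2), use $I(\rho,\mathcal N)=H(\rho)+H(\mathcal N(\rho))-H(\mathcal N^c(\rho))$, where $\mathcal N^c$ is a complementary channel. The first two terms are $\alpha\ln(1/\alpha)+O(\alpha)$ and $H(\mathcal N(\psi))+O(\alpha)$.

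Let $U$ be the Stinespring isometry, and take a Schmidt decomposition $U|\psi\rangle=\sum_{i=1}^d\sqrt{s_i}\,|i\rangle_B|i\rangle_E$. Each $s_i$ is at least $c$. Then
$$\mathcal N(|\phi\rangle\langle\psi|)=\sum_i\sqrt{s_i}\,\big(\langle i|_EU|\phi\rangle\big)\langle i|_B.$$
Hence $g(\psi,\xi)=\mathrm{Tr}[\Pi\,\mathcal N^c(\xi)]\in[0,1]$, where $\Pi$ projects onto the support of $\mathcal N^c(\psi)$.

By first-order perturbation theory, the $d$ large eigenvalues of $\mathcal N^c(\rho)$ are $s_i+O(\alpha)$, and the others sum to $(1-g)\alpha+O(\alpha^2)$. Thus
$$H(\mathcal N^c(\rho))=H(\mathcal N(\psi))+(1-g)\,\alpha\ln(1/\alpha)+O(\alpha),$$
which proves (A2).

### 2. Upper bound

For $\psi\in\Omega$ and $\phi\perp\psi$,
$$a(\psi,\phi)=C-D(\mathcal N(\phi)\|\bar b)+D(\mathcal N(\phi)\|\mathcal N(\psi))\ge0.$$
Equality would imply $\mathcal N(\phi)=\mathcal N(\psi)$, and would put the mixed state $(\psi+\phi)/2$ in $\Omega$. By compactness, $a$ is therefore bounded away from zero on these pairs, and $\gamma>0$.

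Every ensemble satisfies $I(X;B)\le\sum_xp(x)D(\mathcal N(\rho_x)\|\bar b)$, so
$$S(\mu)-C\le\max_\rho\big[D(\mathcal N(\rho)\|\bar b)-C+\mu I(\rho,\mathcal N)\big]. \tag{A3}$$
The maximum is nonnegative, so the maximizers approach $\Omega$ as $\mu\to0$. Write a maximizer as $(1-\alpha)\psi+\alpha\xi$, where $\psi$ is its top eigenstate. Then $\alpha\to0$, and $\psi$ approaches $\Omega$.

Fix $0<\gamma'<\gamma$. By continuity, there is $a_1>0$ such that $a(\psi,\xi)\ge\gamma'g(\psi,\xi)+a_1$ for all small $\mu$. The term $a_1\alpha$ absorbs the errors $O(\alpha^2+\mu\alpha)$ from (A1) and (A2). Hence
$$S(\mu)-C\le g(\psi,\xi)\,\alpha\big[\mu\ln(1/\alpha)-\gamma'\big]\le\mu\,e^{-\gamma'/\mu}.$$

### 3. Lower bound

Suppose $\gamma<\infty$, and let $(\psi,\phi)$ attain the minimum in (9). Take a capacity-achieving ensemble in which $\psi$ has probability $p_0>0$, and replace $\psi$ by $(1-\alpha)\psi+\alpha\phi$. By (A1), the new ensemble has
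$$I(X;B)=\sum_xp(x)D(\mathcal N(\rho_x)\|\bar b)-D(\omega_B\|\bar b)=C-p_0\alpha a+O(\alpha^2).$$
Using (A2) and $a=\gamma g$,
$$S(\mu)-C\ge p_0\alpha\big[g(\mu\ln(1/\alpha)-\gamma)-O(\mu+\alpha)\big].$$
Choose $\alpha=e^{-\gamma/\mu-A_0}$ with a large constant $A_0$. Then, for some $c'>0$ and all small $\mu$,
$$S(\mu)-C\ge c'\mu\,e^{-\gamma/\mu}. \tag{A4}$$
This completes the proof. ∎
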